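# Tight Sherali–Adams relaxations for the cut polytope under an excluded odd clique minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a linear function with arbitrary signs over the cut polytope of a graph with $n$ nodes. Michini and Weller showed that the cycle relaxation, which is level three of the Sherali–Adams hierarchy, is tight when the signed graph of the objective has no odd-$K_5$ minor. We determine, up to an absolute constant factor, the level needed in the worst case when the excluded minor is odd-$K_t$: for every $t\ge 6$ it is $\Theta(\min\{n,t\sqrt n\})$. The lower bound persists when the semidefinite constraints of the Lasserre hierarchy are added. For zero-one quadratic programming the same bounds hold for every $t\ge5$. Our main tool is a separator theorem for signed graphs with no odd-$K_t$ minor, in which the separator has $O(t\sqrt n)$ nodes and one balanced part is allowed to be large.

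**Keywords:** cut polytope; boolean quadric polytope; Sherali–Adams hierarchy; signed graph; odd minor; separator.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes, and let $\mathrm{CUT}(G)$ be the convex hull of the incidence vectors of its cuts. Given nonzero edge weights $w\in\mathbb R^E$, we are concerned with the problem

$$\min\{w^Tz : z\in \mathrm{CUT}(G)\}. \tag{CUT}$$

The signs of the weights define the signed graph $(G,E^-(w))$, where $E^-(w)=\{e : w_e<0\}$.

Michini [14] proved that, if this signed graph has no odd-$K_5$ minor, then all vertices of the metric polytope $\mathrm{MET}(G)$ that minimize $w^Tz$ are integral. Weller [19] obtained the corresponding characterization for binary graphical models. Both results rest on a theorem of Guenin [12], and they extend the theorem of Barahona and Mahjoub [3] on graphs with no $K_5$ minor. The condition cannot be weakened for $\mathrm{MET}(G)$ itself. We ask how much the relaxation must be strengthened to reach the same conclusion when only odd-$K_t$ is excluded.

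For $k\ge2$, a *$k$-local system* $\mu$ on $V$ consists of a probability distribution $\mu_S$ on $\{0,1\}^S$ for each $S\subseteq V$ with $|S|\le k$, where $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$. Let $\mathrm{SA}_k(G)$ be the polytope of all $z\in\mathbb R^E$ such that $z_{uv}=\mu(x_u\ne x_v)$ for all $uv\in E$ and some $k$-local system $\mu$. *Level $k$* of the Sherali–Adams hierarchy [16] is the problem

$$\min\{w^Tz : z\in \mathrm{SA}_k(G)\}. \tag{SA$_k$}$$

We have $\mathrm{SA}_3(G)=\mathrm{MET}(G)$, see [8], and $\mathrm{SA}_n(G)=\mathrm{CUT}(G)$. Our main result is the following.

**Theorem 1.** *There is an absolute constant $c_0$ such that, if $t\ge3$, the signed graph $(G,E^-(w))$ has no odd-$K_t$ minor, and $k\ge c_0t\sqrt n$, then every optimal vertex of* (SA$_k$) *is the incidence vector of a cut.*

For $t\ge 6$ this bound has the right order in both $t$ and $n$, even with semidefinite constraints. Call $\mu$ *positive semidefinite* if $\mu[f^2]\ge0$ for every polynomial $f$ of degree at most $k/2$, where the expectation is taken monomial by monomial. This is the constraint of the Lasserre hierarchy.

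**Proposition 1.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $t\ge6$ and $3\le k\le\varepsilon\min\{n,t\sqrt n\}$. Then there are an $n$-node graph with no $K_t$ minor, weights $w$, and a positive semidefinite $k$-local system whose objective value is less than the optimum of* (CUT)*. In particular, all optimal vertices of* (SA$_k$) *are fractional.*

For $n\ge 3$, let $\kappa(t,n)$ be the least $k\ge3$ such that all optimal vertices of (SA$_k$) are integral for all $n$-node instances with no odd-$K_t$ minor. The theorem of [14] says that $\kappa(5,n)=3$. Our results give the order of all later values.

**Corollary 1.** *For $t\ge6$ and $n\ge3$ we have $\kappa(t,n)=\Theta(\min\{n,t\sqrt n\})$, with absolute implied constants.*

Level $k$ is known to be exact on graphs of treewidth less than $k$ [18]. This does not give Theorem 1, since a signed graph with no odd cycle at all can have treewidth $n-1$. We use instead the following separator theorem.

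**Theorem 2.** *Let $t\ge3$, and let $(G,\Sigma)$ be a signed graph with $n$ nodes and no odd-$K_t$ minor. There are disjoint, possibly empty, sets $X,B\subseteq V$ such that:*

1. *$|X|\le 2\cdot10^6\,t\sqrt n$;*
2. *$G[B]$ is balanced;*
3. *every component of $G-(X\cup B)$ has at most $3n/4$ nodes and at most one neighbor in $B$.*

We have not tried to optimize the constants.

These results also apply to the problem

$$\max\Big\{c^Tx+\sum_{ij\in E}q_{ij}x_ix_j : x\in\{0,1\}^V\Big\}, \tag{QP}$$

where all $q_{ij}$ are nonzero. Its relaxation (BQP$_k$) maximizes $c^Tx+q^Ty$ over the vectors $(x,y)\in\mathbb R^{V\cup E}$ of first and second moments of $k$-local systems. Level three is the cycle relaxation, whose optimal vertices are integral if $(G,E^-(q))$ has no odd-$K_4$ minor [14].

**Theorem 3.** *If $t\ge3$, the signed graph $(G,E^-(q))$ has no odd-$K_t$ minor, and $k\ge c_0t\sqrt n$, then for every $c\in\mathbb R^V$ all optimal vertices of* (BQP$_k$) *are integral.*

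**Proposition 2.** *If $t\ge5$ and $3\le k\le\varepsilon\min\{n,t\sqrt n\}$, there is an instance of* (QP) *on an $n$-node graph with no $K_t$ minor such that the value of some positive semidefinite $k$-local system exceeds the optimum.*

Table 1 compares the known and the new bounds.

Table 1: Worst-case level at which all optimal vertices are integral

| Excluded minor | (CUT) | (QP) |
|---|---|---|
| odd-$K_4$ | $3$ [14, 19] | $3$ [14, 19] |
| odd-$K_5$ | $3$ [14, 19] | $\Theta(\sqrt n)$ |
| odd-$K_t$, $t\ge6$ | $\Theta(\min\{n,t\sqrt n\})$ | $\Theta(\min\{n,t\sqrt n\})$ |

We now describe the closest earlier work. Alon, Seymour and Thomas [2] conjectured that graphs with no $K_t$ minor have separators of size $O(t\sqrt n)$. This was recently proved by Lin [13] and by Conroy, Le and Spalding-Jamieson [6]. Theorem 2 is a counterpart for odd minors. Its proof follows the scheme of [2, 6], in which a minor grows while a large component shrinks, and it uses the hitting walk theorem of [6].

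Geelen et al. [9] showed that, in the absence of an odd-$K_t$ minor, a clique minor of order about $t\sqrt{\log t}$ leads to a bipartite block after few nodes are deleted. The last step of our proof of Theorem 2 is their argument. Decompositions of odd-minor-free graphs into nearly bipartite and minor-free parts were developed by Demaine et al. [7] and Tazari [17], and the latter used them for subexponential algorithms with $t$ fixed. The new step in our proof is to build a balanced minor directly, with pairs of connected sets in place of branch sets. This avoids the factor $\sqrt{\log t}$ that is lost when a balanced minor is extracted from an unsigned one, and so lets the two bounds meet.

The lower bounds combine known ingredients: the parity construction of Grigoriev [11] and Schoenebeck [15], and graphs of small genus with no small separator, as in [10]. For a fixed minor-closed class, related bounds on the extension complexity of the whole boolean quadric polytope are given in [1].

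Section 2 fixes the terminology, and Section 3 gives two examples. Section 4 contains the proofs of Theorem 2, Theorem 1 and Proposition 1. Section 5 treats problem (QP).

## 2 Preliminaries on signed graphs

In a *signed graph* $(G,\Sigma)$ the edges of $\Sigma\subseteq E$ are *negative* and the others are *positive*. A path or cycle is *odd* if it has an odd number of negative edges, and the signed graph is *balanced* if it has no odd cycle. A *signature-exchange* replaces $\Sigma$ by its symmetric difference with a cut. A *minor* is obtained by signature-exchanges, deletions of nodes and edges, and contractions of positive edges. *Odd-$K_t$* is $K_t$ with all edges negative.

Given labels in $\{0,1\}$ on its ends, an edge is *satisfied* if it is positive and the labels are equal, or if it is negative and they differ. Otherwise it is *violated*. A signed graph is balanced if and only if some labeling satisfies all its edges.

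A *cluster* is a nonempty node set $A$ with a labeling whose satisfied edges form a connected spanning subgraph of $G[A]$. Reversing all labels gives a cluster $\bar A$. Every connected set can be labeled as a cluster. More generally, the labeling of a cluster extends to any connected superset, and we call the resulting cluster an *extension*.

Two disjoint clusters *agree* if a satisfied edge joins them, in which case their union is a cluster. If any edge joins two disjoint clusters $A$ and $W$, then $A$ agrees with $W$ or with $\bar W$. Finally, $t$ disjoint clusters that are pairwise joined by violated edges give an odd-$K_t$ minor. To see this, exchange the signature on the cut defined by the nodes labeled $1$, and contract a satisfied spanning tree of each cluster.

For $S\subseteq V$, let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. A graph is a *$\psi$-expander* if $|\partial S|\ge\psi|S|$ for every set $S$ containing at most half of its nodes. For $\psi>0$ such a graph is connected.

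## 3 Examples

The first example shows why Theorem 2 needs the set $B$.

**Example 1.** *Take $K_{m,m}$, attach a triangle at each of its nodes, and make all edges negative. This signed graph has $6m$ nodes and no odd-$K_4$ minor. One must delete $\Omega(m)$ nodes to obtain components with at most three quarters of the nodes each, and $2m$ nodes to make the graph balanced. Theorem 2 holds with $X=\emptyset$ and with $B$ the node set of $K_{m,m}$.*

The second example is covered by neither the odd-$K_5$ condition nor a sublinear treewidth bound.

**Example 2.** *Identify a node of the graph of Example 1 with a node of an arbitrarily signed planar graph on $m$ nodes. Then add a node adjacent to all others, again with arbitrary signs. The resulting graph has treewidth $\Omega(m)$ and may have odd-$K_5$ minors. Without the last node, all its blocks are balanced or planar, so the whole graph has no odd-$K_6$ minor. By Theorem 1, level $O(\sqrt m)$ is tight for all weights with these signs.*

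## 4 Optimizing over the Sherali–Adams relaxations of the cut polytope

We rely on two known results.

**Theorem 4** (Conroy, Le and Spalding-Jamieson [6, Theorem 2])**.** *In a $\psi$-expander with $N$ nodes, where $\psi>0$, let $X_1,\dots,X_s$ be node sets, not necessarily disjoint, each of size at least $N/s$. Then some walk of length less than $13s/\psi$ meets all of them.*

For a node set $T$, a *$T$-path* is a path with two distinct ends in $T$ and no inner node in $T$.

**Theorem 5** (Chudnovsky et al. [5])**.** *Let $T$ be a node set in a signed graph, possibly with parallel edges. Either there are $t$ node-disjoint odd $T$-paths, or some set of at most $2t-2$ nodes meets all odd $T$-paths.*

*Proof of Theorem 2.* Put

$$h=10^6t,\qquad \psi=h/\sqrt n,\qquad \gamma=300\sqrt n,$$

and suppose that the required sets do not exist. Then $\sqrt n\ge h$, since otherwise we could take $X=V$. In particular $\psi\le1$.

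Call $J\subseteq V$ *large* if $G[J]$ is connected and $|J|>3n/4$. Since $B=\emptyset$ is allowed, deleting at most $2h\sqrt n$ nodes from $G$ always leaves a large component. Any two large sets intersect. Hence, if $J$ is large, $Z\subseteq J$ and

$$|\partial J|+|Z|\le 2h\sqrt n, \tag{1}$$

then $G[J\setminus Z]$ has a unique large component. We denote its node set by $J\ominus Z$. For large sets $J''\subseteq J'\subseteq J$ we have

$$\partial J''\cap J\subseteq(\partial J''\cap J')\cup(\partial J'\cap J). \tag{2}$$

A cluster $A$ disjoint from a large set $J$ is *$\theta$-attached* to $J$ if $A$ meets $\partial J'$ for every large $J'\subseteq J$ with $|\partial J'\cap J|\le\theta$. By (2), such a cluster is $(\theta-\theta')$-attached to every large $J'\subseteq J$ with $|\partial J'\cap J|\le\theta'\le\theta$.

**Claim 1.** *Let $A$ be a cluster that is disjoint from a large set $J$, meets $\partial J$, and is not $\theta$-attached to $J$. Then there are a large set $J'\subsetneq J$ and an extension $A'\subseteq A\cup(J\setminus J')$ of $A$ such that $A'$ is $\theta$-attached to $J'$ and*

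$$\partial J'\cap J=\partial J'\cap A',\qquad |\partial J'\cap J|\le\theta. \tag{3}$$

*Proof of claim.* Choose a large $J_1\subseteq J$ with $|\partial J_1\cap J|\le\theta$ and $A\cap\partial J_1=\emptyset$. Let $D$ be the component of $G[A\cup(J\setminus\partial J_1)]$ that contains $A$. It is disjoint from $J_1$. The set $Z=\partial D\cap J$ is contained in $\partial J_1$, and it is nonempty because $G[A\cup J]$ is connected.

Let $A'=D\cup Z$, and let $J'$ be the component of $G[J\setminus A']$ that contains $J_1$. No node of $D$ has a neighbor in $J'$, so both intersections in (3) equal $Z$.

If $A'$ is not $\theta$-attached to $J'$, repeat the construction with $A'$ and $J'$. The next large set has no neighbor in $A'$, so (3) continues to hold with respect to the original $J$. The large set shrinks each time, and hence the process stops. ⋄

A *configuration* consists of a large set $H$ and a sequence of $\ell\le8t$ *groups*, each formed by one or two clusters. All clusters are disjoint from each other and from $H$. A cluster is *active* if it meets $\partial H$. We require the following.

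- (a) Every group contains an active cluster.
- (b) For $i<j$, every active cluster of group $i$ agrees with some cluster of group $j$.
- (c) Every cluster has at most $62\gamma$ nodes in $\partial H$.
- (d) At most $\psi(n-|H|)$ nodes of $\partial H$ belong to no cluster.

The large component of $G$, with no groups, is a configuration. Fix a configuration with $|H|$ minimum. By (c) and (d),

$$|\partial H|\le16t\cdot62\gamma+\psi n/4\le h\sqrt n. \tag{4}$$

Every use of $J\ominus Z$ below has $J\subseteq H$ and $|\partial J\cap H|+|Z|\le h\sqrt n$, so (1) holds. Whenever we replace $H$ by a smaller large set, we discard the groups that no longer have an active cluster. This restores (a) and does not affect (d). Inactive clusters remain inactive, so (b) is preserved among the old groups.

**Claim 2.** *The graph $G[H]$ is a $\psi$-expander, and every active cluster is $62\gamma$-attached to $H$.*

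*Proof of claim.* Suppose that $S\subseteq H$ has $|S|\le|H|/2$ and that $Z=\partial S\cap H$ has fewer than $\psi|S|$ nodes. The set $H\ominus Z$ is too big to lie in $S$, so it is disjoint from $S$. Replacing $H$ by it preserves (d), which contradicts minimality. If an active cluster is not $62\gamma$-attached, Claim 1 likewise gives a configuration with a smaller large set. ⋄

We next show that attached clusters can be joined by a small connected set, whose size decreases with the number of clusters.

**Claim 3.** *Let $J\subseteq H$ be large, with $|\partial J\cap H|\le61\gamma$. Let $1\le m\le h$, $\lambda=(m/h)^{1/3}$ and $\theta=\lambda\gamma$. If the clusters $A_1,\dots,A_m$, not necessarily distinct, are $\theta$-attached to $J$, then some connected set $W\subseteq J$ with $|W|\le\theta$ has a neighbor in every $A_i$.*

*Proof of claim.* We first find an expander inside $J$. Let $Z=\partial J\cap H$, and note that $|Z|\le18300\sqrt n\le\psi|H|/32$. Choose $D\subseteq H\setminus Z$ of maximum size subject to

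$$|D|\le|H|/2,\qquad |\partial D\cap(H\setminus Z)|\le\psi|D|/2.$$

Claim 2 gives $\psi|D|\le|Z|+\psi|D|/2$, so $|D|\le2|Z|/\psi\le|H|/16$. Put $H^*=H\setminus(Z\cup D)$.

Suppose that $S\subseteq H^*$ satisfies $|S|\le|H^*|/2$ and $|\partial S\cap H^*|<\psi|S|/4$. The choice of $D$ forces $|D\cup S|>|H|/2$. We also have $|D\cup S|\le(|H|+|D|)/2\le17|H|/32$. The set $T=\partial(D\cup S)\cap H$ satisfies

$$|T|\le|Z|+\psi|D|/2+\psi|H|/8\le3\psi|H|/16.$$

Thus $H\setminus(D\cup S\cup T)$ has between $9|H|/32$ and $|H|/2$ nodes, and its boundary in $H$ lies in $T$. This contradicts Claim 2. Hence $G[H^*]$ is a $(\psi/4)$-expander. Moreover,

$$|H\setminus H^*|\le3|Z|/\psi\le3|H|/32,$$

so $H^*$ meets $J$. As $H^*$ is connected and avoids $Z$, it is contained in $J$.

Now fix $i$, and let $L_j$ be the set of nodes at distance $j\ge1$ from $A_i$ in $G[A_i\cup J]$. If $|L_1\cup\dots\cup L_{j-1}|\le3n/4$, then $|L_j|>\theta$. Otherwise $J\ominus L_j$ would lie in the layers after $L_j$ and would have no neighbor in $A_i$, although $A_i$ is $\theta$-attached. Put

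$$M=\frac{n}{\lambda h}+\frac{3|Z|}{\psi}.$$

Since $\lambda h\ge2$, we have $M\le3n/4$. Therefore the first $\lceil M/\theta\rceil$ layers contain at least $M$ nodes. Their intersection $X_i$ with $H^*$ has at least $n/(\lambda h)$ nodes.

Let $s=\lceil\lambda h\rceil$, so that $m\le s\le2\lambda h$. Apply Theorem 4 in $G[H^*]$ to the sets $X_i$, repeating one of them to obtain $s$ sets. The walk has length less than $104\lambda\sqrt n$. Since $\lambda\sqrt n\ge1$, it has at most $105\lambda\sqrt n$ nodes. For each $i$, add a shortest path in $J$ from the walk to a neighbor of $A_i$. The number of added nodes is at most

$$\frac{mM}{\theta}\le\frac{\lambda n}{\gamma}+183\lambda^2\sqrt n\le184\lambda\sqrt n.$$

The resulting set has at most $289\lambda\sqrt n\le\theta$ nodes. ⋄

A set given by Claim 3 can be labeled to agree with half of the clusters, but perhaps not with all of them. The next proof shows that two clusters are enough to agree with all of them.

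**Claim 4.** *The configuration has $8t$ groups.*

*Proof of claim.* Suppose that $\ell<8t$. We construct one more group.

Pick $v\in H$, and apply Claim 1, if necessary, to the cluster $\{v\}$ and the set $H\ominus\{v\}$. We obtain a large set $H_1\subsetneq H$ and a cluster $P\subseteq H\setminus H_1$ that is $31\gamma$-attached to $H_1$. The set $\partial H_1\cap H$ is contained in $P$ and has at most $31\gamma$ nodes.

Start with $J=H_1$ and $Q=\emptyset$. We maintain the following properties:

- $J\subseteq H_1$ is large, $P$ and $Q$ are disjoint subsets of $H\setminus J$, and $\partial J\cap H\subseteq P\cup Q$;
- $P$ is an extension of the initial cluster $P$;
- $Q$ is either empty or a cluster that meets $\partial J$.

Let $\mathcal U$ be the set of active clusters of the fixed configuration that agree with neither $P$ nor $Q$. While $u=|\mathcal U|$ is positive, perform the following round with $\theta=((u+2)/h)^{1/3}\gamma$. Note that $u+2\le h$, so $\theta\le\gamma$.

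1. If $Q$ is nonempty and not $\theta$-attached to $J$, update $Q$ and $J$ by Claim 1.
2. Apply Claim 3 to the members of $\mathcal U$, to $P$ and to $Q$, listing $P$ twice if $Q$ is empty. Label the resulting set $W$ as a cluster that agrees with at least half of $\mathcal U$. Replace $J$ by $J\ominus W$.
3. If $Q$ is empty, set $Q=W$. Otherwise, if $W$ agrees with $P$ or $Q$, merge it into one with which it agrees. In the remaining case $\bar W$ agrees with both; then replace $P$ by $P\cup\bar W\cup Q$ and set $Q=\emptyset$.

After step 2, the set $W$ meets $\partial J$ because the previous $J$ was connected. A nonempty $Q$ also meets $\partial J$, because it was $\theta$-attached and $|W|\le\theta$. Hence the three properties are maintained.

We check that Claim 3 applies in every round. The set $\mathcal U$ never grows. Its size is at least halved in each round, except in the last case of step 3, and that case cannot occur twice in a row. Numbering the rounds from zero, in round $j$ we thus have $u+2\le3u\le3h\,2^{-\lfloor j/2\rfloor}$. The values of $\theta$ up to and including the current round sum to at most

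$$2\cdot3^{1/3}\,\gamma\sum_{i\ge0}2^{-i/3}<15\gamma.$$

By (2), each round adds at most $2\theta$ nodes to $\partial J\cap H_1$. Therefore, at all times,

$$|\partial J\cap H_1|\le30\gamma,\qquad|\partial J\cap H|\le61\gamma.$$

It follows that $P$ and, by Claim 2, all members of $\mathcal U$ are $\gamma$-attached to $J$. Step 1 takes care of $Q$. So Claim 3 applies.

The process ends with $\mathcal U=\emptyset$. Append the group consisting of $P$ and, if it is nonempty, $Q$, and replace $H$ by $J$. This is a configuration with a smaller large set, a contradiction. ⋄

**Claim 5.** *There are a set $\mathcal A$ of at least $2t$ active clusters and $t$ further clusters $S_1,\dots,S_t$, all disjoint from each other and from $H$, such that every $S_i$ agrees with every member of $\mathcal A$.*

*Proof of claim.* Initially let $\mathcal A$ contain one active cluster from each of the first $6t$ groups, and call the last $2t$ groups unused. By (b), each member of $\mathcal A$ agrees with a cluster of every unused group. We construct the $S_i$ one at a time, each time using up at most two groups and removing at most two members of $\mathcal A$. After $i<t$ steps there remain at least $4t$ members of $\mathcal A$ and at least $2(t-i)$ unused groups.

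Take an unused group. If one of its clusters agrees with all of $\mathcal A$, let it be $S_{i+1}$. Otherwise the group has two clusters $P$ and $Q$. If some $A\in\mathcal A$ agrees with both, take $S_{i+1}=P\cup A\cup Q$.

If neither case occurs, $\mathcal A$ is partitioned into nonempty sets $\mathcal A_P$ and $\mathcal A_Q$, whose members agree with $P$ and with $Q$, respectively. If a cluster $R$ of another unused group agrees with some $A\in\mathcal A_P$ and some $A'\in\mathcal A_Q$, take $S_{i+1}=P\cup A\cup R\cup A'\cup Q$.

In the remaining case, every unused group consists of one cluster that agrees with all of $\mathcal A_P$ and one that agrees with all of $\mathcal A_Q$. Replace $\mathcal A$ by the larger of these two sets, which has at least $2t$ members. The unused groups now supply all the missing clusters at once. ⋄

We finish as in [9]. Form a signed graph $\Gamma$ from $G[H]$ by adding one node for each $A\in\mathcal A$. For every edge $uv$ with $u\in A$ and $v\in H$, add an edge $Av$. It has the sign of $uv$ if $u$ is labeled $0$, and the opposite sign otherwise. Apply Theorem 5 to $\Gamma$ with $T=\mathcal A$.

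Suppose that there are $t$ disjoint odd $\mathcal A$-paths, with ends $A_i$ and $A_i'$. Since the $i$th path is odd, its inner nodes can be labeled so that they form a cluster together with $S_i$, $A_i$ and $\bar A_i'$. For $i\ne j$, a violated edge joins $S_i$ to $\bar A_j'$. These $t$ clusters give an odd-$K_t$ minor, which is excluded.

Hence a set $Y$ of at most $2t-2$ nodes meets all odd $\mathcal A$-paths. Choose distinct $A,A'\in\mathcal A\setminus Y$, and put $J=H\ominus(Y\cap H)$. By Claim 2, both $A$ and $A'$ have neighbors in $J$. Add a positive edge $AA'$ to $\Gamma[J\cup\{A,A'\}]$, and consider the block containing this edge. The block is 2-connected, and no odd cycle passes through $AA'$. It is therefore balanced: two disjoint paths from $A,A'$ to an odd cycle, together with one of the two arcs of that cycle, would give an odd cycle through $AA'$.

Let $B\neq\emptyset$ be the set of nodes of this block that lie in $J$, and let $X=\partial J$. Then $G[B]$ is balanced, and $|X|\le2h\sqrt n$ by (4). Each component $D$ of $G[J\setminus B]$ has exactly one neighbor in the block. As $J$ is connected, this neighbor lies in $B$. Thus $D$ has no neighbor in $A$, while $|\partial D\cap H|\le2t-1\le62\gamma$. By Claim 2, $D$ is not large. All other components of $G-(X\cup B)$ lie outside $J$, so they have fewer than $n/4$ nodes and no neighbor in $B$. The sets $X$ and $B$ have all the required properties, contrary to our assumption. □

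We now use Theorem 2 to round local systems.

**Proposition 3.** *Let $c_0=2\cdot10^7$ and $t\ge3$. Let $(G,\Sigma)$ have $n$ nodes and no odd-$K_t$ minor, and let $\mu$ be a $k$-local system with $k\ge c_0t\sqrt n$. There is a probability distribution $\nu$ on $\{0,1\}^V$ such that*

$$\nu(x_v=1)=\mu(x_v=1)\quad(v\in V),\qquad \nu(e\text{ is violated})\le\mu(e\text{ is violated})\quad(e\in E).$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Conditioning a $k$-local system on values of $j$ variables that have positive probability gives a $(k-j)$-local system on the other variables. Take $X$ and $B$ from Theorem 2. We have $k-|X|\ge2$ and

$$k-|X|-1\ge c_0t\sqrt{3n/4}. \tag{5}$$

First sample $x_X$ from $\mu_X$, and let $\mu'$ be the conditioned system.

Next let $\sigma$ be a labeling that satisfies all edges of $G[B]$, and put $p_v=\mu'(x_v=\sigma_v)$ for $v\in B$. Draw one number $\xi$ uniformly from $[0,1)$, and set $x_v=\sigma_v$ exactly when $\xi<p_v$. Each $x_v$ has the marginal prescribed by $\mu'$. An edge $uv$ of $G[B]$ is violated when exactly one end has its label from $\sigma$. In our sample this has probability $|p_u-p_v|$, and under $\mu'$ it has at least this probability.

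Finally let $D$ be a component of $G-(X\cup B)$. If $D$ has a neighbor $v\in B$, condition $\mu'$ on the sampled value of $x_v$. By (5), the induction hypothesis applies to $G[D]$ with the resulting system, and we sample $x_D$ accordingly.

For $u\in D$, the joint distribution of $x_X$, $x_u$ and $x_v$ (if $v$ exists) is the one prescribed by $\mu$. The same holds for $x_X$ together with any single variable of $B$. Hence all nodes, all edges meeting $X$, and all edges between $B$ and a component $D$ have their prescribed distributions. For the edges inside $B$ or inside a component, the inequality follows by averaging over the conditioned values. □

*Proof of Theorem 1.* Let $z^*$ be an optimal vertex of (SA$_k$), given by a system $\mu$. Apply Proposition 3 with $\Sigma=E^-(w)$, and let $\hat z\in\mathrm{CUT}(G)$ be the expected cut vector under $\nu$. Then $\hat z_e\le z_e^*$ if $w_e>0$, and $\hat z_e\ge z_e^*$ if $w_e<0$. Since $\hat z$ is feasible and all weights are nonzero, optimality gives $\hat z=z^*$. Thus $z^*$ is a vertex of $\mathrm{SA}_k(G)$ that lies in $\mathrm{CUT}(G)\subseteq \mathrm{SA}_k(G)$, so it is a vertex of $\mathrm{CUT}(G)$. □

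For the lower bound we need graphs of small genus with no small cut into two parts of comparable size. The tradeoff is classical [10], and we include a proof of the form that we use. We write $\delta(U)$ for the cut defined by $U$.

**Proposition 4.** *There is a constant $0<\varepsilon_0\le1$ such that, for all positive integers $g$ and $p$, some connected graph $F$ with $gp^2$ nodes, maximum degree at most $4$ and Euler genus at most $2(g-1)$ has the following property: if $|\delta(U)|<\varepsilon_0gp$, then $U$ or its complement has fewer than $gp^2/3$ nodes.*

*Proof.* For some absolute $\eta>0$ and every $g$, there is a connected graph $R$ with $g$ nodes and maximum degree at most $3$ such that $|\delta_R(I)|\ge\eta|I|$ whenever $|I|\le g/2$. One can take a cubic expander [4], with one edge subdivided if $g$ is odd, or a path if $g$ is small.

Replace each node of $R$ by a $p\times p$ grid. Replace each edge by a band of $p$ edges that matches, in order, a side of one grid to a side of the other, using each side at most once. Call this graph $F$. Draw the grids in discs and the bands in strips, and cap the boundary components. This embeds $F$ in a surface of Euler genus at most $|E(R)|-g+1\le2(g-1)$.

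Suppose that $|\delta(U)|<\varepsilon_0gp$, and color the nodes by membership in $U$. Call a grid *bad* if at least $p/4$ edges of $\delta(U)$ have an end in it, and *good* otherwise. At most $8\varepsilon_0g$ grids are bad. In a good grid, more than $3p/4$ rows and more than $3p/4$ columns are monochromatic. They all have the same color, which we assign to the grid.

A band between two good grids extends along rows or columns to $p$ disjoint paths that cross both grids. One of these paths avoids $\delta(U)$, so the two grids have the same color. Let $I$ be the set of good grids of the less frequent color. All edges of $R$ leaving $I$ end at bad grids, so $\eta|I|\le24\varepsilon_0g$. The number of nodes of this color is at most $(24\varepsilon_0/\eta+8\varepsilon_0+1/4)gp^2$, which is less than $gp^2/3$ for small $\varepsilon_0$. □

*Proof of Proposition 1.* By taking $\varepsilon$ small we may assume $n\ge6$. Let $F$ be given by Proposition 4 with

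$$g=\min\left\{\left\lceil\frac{(t-4)(t-5)}{12}\right\rceil,\left\lfloor\frac n6\right\rfloor\right\},\qquad p=\left\lfloor\sqrt{\frac{n}{6g}}\right\rfloor .$$

By Euler's formula, $K_{t-1}$ has Euler genus at least $(t-4)(t-5)/6>2(g-1)$. Hence no graph on the surface of $F$ has a $K_{t-1}$ minor. Put $K=\varepsilon_0gp$. Since $gp=\Omega(\min\{n,t\sqrt n\})$, we can choose $\varepsilon$ so that $8k<K$.

Choose $b\in\{0,1\}^{V(F)}$ with odd sum. The equations

$$y(\delta(v))\equiv b_v\pmod2\qquad v\in V(F) \tag{6}$$

have no solution $y\in\{0,1\}^{E(F)}$. We encode them by a quadratic function. For a node $v$, let $y_1,\dots,y_4$ be the variables of its edges in cyclic order, padded with zeros. Introduce binary variables $a_v,a_v',a_v''$, and put

$$f_v=(y_1+y_2+a_v-2a_v')^2+(y_3+y_4+a_v-b_v-2a_v'')^2,\qquad f=\sum_vf_v .$$

The three new variables can be chosen so that $f_v=0$ if and only if (6) holds at $v$. Thus $f\ge1$ at every binary point.

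Let $G_0$ be the graph whose nodes are the variables and whose edges are the products of distinct variables that occur in $f$. It has at most $5gp^2\le n-1$ nodes, and it embeds in the surface of $F$. Indeed, place $y_e$ at the midpoint of $e$ and $a_v$ at $v$. Then draw the triangles $y_1y_2a_v$ and $y_3y_4a_v$, with $a_v'$ and $a_v''$ inside them. So $G_0$ has no $K_{t-1}$ minor.

We construct the local system as in [11, 15]. Call $U\subseteq V(F)$ *small* if $|U|<gp^2/3$. For $J\subseteq E(F)$ let $\chi_J(y)=(-1)^{y(J)}$. Define a linear functional $L$ on functions of $y$ by

$$L(\chi_J)=\begin{cases}(-1)^{b(U)}&\text{if }|J|<K\text{ and }J=\delta(U)\text{ with }U\text{ small},\\0&\text{otherwise.}\end{cases}$$

Every cut of size less than $K$ has exactly one small side, so $L$ is well defined, and $L(1)=1$. Suppose that two cuts and their symmetric difference all have size less than $K$. The symmetric difference of their small sides has fewer than $2gp^2/3$ nodes, so it is itself small. Hence $L$ is multiplicative on such pairs of cuts.

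Consider the matrix with entries $L(\chi_J\chi_{J'})$, indexed by the sets of size less than $K/2$. Group together the sets whose symmetric difference is a cut. Entries between different classes vanish. Within the class of $J_0$, the entry equals $L(\chi_{J\triangle J_0})L(\chi_{J'\triangle J_0})$. The matrix is therefore positive semidefinite, that is,

$$L(\phi^2)\ge0\quad\text{for every polynomial $\phi$ in $y$ of degree less than }K/2. \tag{7}$$

Fix $a_v,a_v',a_v''$ as functions of $y_1,\dots,y_4$ such that $f_v=0$ whenever (6) holds at $v$. Every variable $x_i$ of $G_0$ is now a function of at most four variables $y_e$. For $|S|\le k$, let $\mu_S(\alpha)$ be the value of $L$ on the indicator of $x_S=\alpha$. This indicator equals its square and has degree at most $4k<K/2$. By (7) and linearity, $\mu$ is a $k$-local system, and by (7) it is positive semidefinite.

In the same way, $L$ induces a probability distribution on the variables of $\delta(v)$. Since $K>24$, the set $\{v\}$ is small and $L(\chi_{\delta(v)})=(-1)^{b_v}$. So this distribution is supported on solutions of (6) at $v$. It follows that $\mu[f]=L(f)=0$.

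Finally, add a node $r$ adjacent to all nodes of $G_0$, and extend $\mu$ by $x_r=0$. The new graph has no $K_t$ minor. The covariance identities

$$x_i=z_{ri},\qquad 2x_ix_j=z_{ri}+z_{rj}-z_{ij}$$

express $f$ as $w^Tz+w_0$ for some $w$ and some constant $w_0$. This function is at least $1$ on every cut, and it is $0$ at the point given by $\mu$. Delete the edges of weight zero, and add isolated nodes, with variables fixed to $0$, until there are $n$ nodes. This is the required instance. Its optimal vertices are fractional because the integral points of $\mathrm{SA}_k(G)\subseteq\mathrm{MET}(G)$ are incidence vectors of cuts. □

Corollary 1 follows from Theorem 1, Proposition 1 and the bounds $3\le\kappa(t,n)\le n$.

## 5 Optimizing over the Sherali–Adams relaxations of the boolean quadric polytope

Proposition 3 preserves the marginal of every node, so it handles an arbitrary linear term.

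*Proof of Theorem 3.* Let $(x^*,y^*)$ be an optimal vertex of (BQP$_k$), given by a system $\mu$. Apply Proposition 3 with $\Sigma=E^-(q)$, and let $(\hat x,\hat y)$ be the moment vector of $\nu$. Then $\hat x=x^*$. For a moment vector $(x,y)$, the ends of an edge $ij$ differ with probability $x_i+x_j-2y_{ij}$. Hence $\hat y_{ij}\ge y^*_{ij}$ if $q_{ij}>0$, and $\hat y_{ij}\le y^*_{ij}$ if $q_{ij}<0$. Optimality gives $\hat y=y^*$. Thus the vertex $(x^*,y^*)$ is a convex combination of integral feasible points, and so it is integral. □

*Proof of Proposition 2.* Use the proof of Proposition 1 with $t+1$ in place of $t$, and stop before adding $r$. The graph $G_0$, padded with isolated nodes, has $n$ nodes and no $K_t$ minor. On binary points, $-f$ is an objective of the form (QP) plus a constant. Its maximum is at most $-1$, whereas the positive semidefinite $k$-local system $\mu$ gives it the value $0$. □
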